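\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\mex}{MeX}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Mul}{\mathrm{Mul}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{center}
{\LARGE\bf Hilbert's tenth problem for Wythoff's game\\
\vskip .1in
with terminal positions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip .2in
\begin{abstract}
Let $K^\ell$ be Wythoff's game with terminal positions $x+y\le\ell$. Renard and Rigo analyzed the first few of these games with the prover {\tt Walnut}. For each fixed $\ell$, every first-order statement about addition and the $\PP$-positions can be decided with automata. We show that decidability is lost when $\ell$ varies, already for linear equations: no algorithm decides whether a system of linear equations with integer coefficients has a solution in the $\PP$-positions of some game $K^\ell$. The same holds when $\ell$ is restricted to any infinite set.

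We then determine how the answer to a fixed query can depend on $\ell$. The sets of parameters for which a first-order sentence holds are exactly the Kalm\'ar elementary sets. We also show that the automaton of a fixed formula may need a number of states that is a tower of exponentials in $\ell$ of any prescribed height.
\end{abstract}

\section{Introduction}

When the $\PP$-positions (losing positions) of a game are recognized by a finite automaton, in a numeration system where addition is also recognizable, first-order statements about them can be decided mechanically \cite{Shallit}. Mignoty, Renard, Rigo and Whiteland \cite{MRRW} used the software {\tt Walnut} in this way for Wythoff's game and its relatives. Most variants come with a parameter, and one would like to treat all its values at once.

In Wythoff's game, a position is a pair $(x,y)\in\N^2$, and a move subtracts a positive integer from one coordinate, or the same positive integer from both. In the game $K^\ell$, $\ell\ge0$, the positions with $x+y\le\ell$ are {\em terminal}, and whoever reaches one of them wins. Thus $K^0$ is the classical game. The game $K^2$ is due to Komaki, Miyadera and Murakami \cite{KMM1}, and the whole family to Renard and Rigo \cite{RR}. We let $P_\ell$ denote the set of $\PP$-positions of $K^\ell$, terminal positions included. Its description is classical for $\ell=0$, and is \cite[Thm.~17]{RR} for $\ell\ge1$.

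\begin{theorem}[Renard and Rigo]\label{thm:RR}
The non-terminal $\PP$-positions of $K^\ell$ are the pairs $(a_n,b_n)$ and $(b_n,a_n)$, $n\ge0$, where
\begin{equation}\label{eq:mex}
a_n=\mex\bigl(\{a_i,b_i\mid i<n\}\cup\{0,\ldots,\ell\}\bigr),\qquad b_n=a_n+n+\ell+1,
\end{equation}
and $\mex S=\min(\N\setminus S)$.
\end{theorem}

The known results suggest that this family is tame. Let $\phi=(1+\sqrt5)/2$. Renard and Rigo give Fibonacci automata for $P_\ell$ when $\ell\le4$, and prove that $a_n-n\phi$ is bounded for each $\ell$. By a theorem of Hu, Sleator and Tsin \cite{HST}, $P_\ell$ agrees with a translate of $P_0$ up to a set of relative density zero. Komaki, Miyadera and Murakami \cite{KMM2} recently gave a non-recursive formula for $a_n$: the differences $a_{n+1}-a_n$ form a concatenation of $\ell$th powers of finite Fibonacci words.

On the other hand, Renard and Rigo remark, without proof, that automatic proofs cannot treat $\ell$ as a variable \cite[Sec.~4]{RR}. This might have been a limitation of one encoding only. For instance, Hieronymi et al.\ \cite{Sturm} decide whether a first-order statement holds for all Sturmian words, by letting the numeration system vary with the slope. We prove that no such procedure exists for the games $K^\ell$, even for very simple statements.

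\begin{definition}
A {\em linear system} is a finite set of equations
\[
\sum_{j=1}^r\bigl(\alpha_{ij}\,a_{n_j}+\beta_{ij}\,b_{n_j}\bigr)=c_i
\]
with given integers $\alpha_{ij},\beta_{ij},c_i$ that do not depend on $\ell$. It is {\em solvable in $K^\ell$} if the sequences \eqref{eq:mex} satisfy it for some $n_1,\ldots,n_r\in\N$.
\end{definition}

For example, $a_{n_1}-b_{n_2}=0$ is solvable in no $K^\ell$, because the two sequences are disjoint. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $E\subseteq\N$ be recursively enumerable. There are linear systems $\mathcal{L}_c$, $c\in\N$, identical except for one right-hand side which equals $2c+1$, such that
\begin{itemize}
\item if $c\in E$, then $\mathcal{L}_c$ is solvable in $K^\ell$ for all large enough $\ell$;
\item if $c\notin E$, then $\mathcal{L}_c$ is solvable in no $K^\ell$.
\end{itemize}
\end{theorem}

Each instance $\ell$ can be settled with automata (Proposition~\ref{pro:fixed}). Hence there is no computable bound on the number of instances one has to check before the first solution appears.

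Our second result concerns arbitrary queries. The {\em spectrum} of a first-order sentence $\Psi$ is the set of all $\ell\in\N$ such that $\Psi$ holds in $\langle\N,+,P_\ell\rangle$. Put $\exp_0(x)=x$ and $\exp_{h+1}(x)=2^{\exp_h(x)}$. An algorithm runs in {\em elementary time} if, for some fixed $h$, it takes at most $\exp_h(n)$ steps on inputs of length $n$. A set is {\em (Kalm\'ar) elementary} if such an algorithm decides it.

\begin{theorem}\label{thm:spectra}
A subset of $\N$ is the spectrum of a sentence if and only if it is elementary. This remains true if the sentences may also use Fibonacci-recognizable relations that do not depend on $\ell$.
\end{theorem}

So one query about the $\PP$-positions of $K^\ell$ returns {\tt TRUE} exactly when $\ell$ is prime, and another one exactly when $2^{2^\ell}+1$ is prime.

Undecidability is known for heap games whose rule-set is part of the input and is built to simulate a machine; see Larsson and W\"astlund \cite{LW}. Here the moves are Wythoff's, and only the integer $\ell$ varies. We borrow several tools. The congruence argument of Section~\ref{ssec:mult} follows the pattern of Matiyasevich \cite{Mat}, and of Denef \cite{Denef} and Pheidas \cite{Pheidas}, who treated multiplication by unknown powers of a prime. The way we recover digits in Section~\ref{ssec:digits} goes back to Hieronymi \cite{Hier}, and the counters of Section~\ref{ssec:transl} are those of Meyer and Stockmeyer \cite{Meyer,Stock}. Our contribution is to extract the exact relations these arguments need from the rounded information carried by the $\PP$-positions.

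In Section~\ref{sec:line}, we describe $P_\ell$ by a broken line whose slopes are the convergents of $\phi$. In Section~\ref{sec:slopes}, we express multiplication by strict inequalities involving unknown convergents. Section~\ref{sec:systems} translates these inequalities into linear systems and proves Theorem~\ref{thm:main}. Section~\ref{sec:spectra} proves Theorem~\ref{thm:spectra} and the lower bound on the size of automata. No proof relies on a machine computation.

\section{Our starting point: A broken line}\label{sec:line}

We index the Fibonacci numbers by $F_{-1}=F_0=1$ and $F_{k+1}=F_k+F_{k-1}$. The {\em digits} of $n\in\N$ are the unique $d_i\in\{0,1\}$ with $n=\sum_{i\ge0}d_iF_i$ and $d_id_{i+1}=0$ for all $i$. A relation is {\em Fibonacci-recognizable} if a finite automaton recognizes it by reading the digits of its arguments in parallel. These relations include addition and the graph of $n\mapsto\lfloor n\phi\rfloor$, and they are effectively closed under first-order definitions \cite{Shallit}.

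For $k\ge0$, let $s_k=F_k/F_{k-1}$. These fractions are reduced, tend to $\phi$, and satisfy
\[
1=s_0<\tfrac32=s_2<s_4<\cdots<\phi<\cdots<s_5<s_3<s_1=2.
\]
We will use the bounds $\phi^k\le F_k\le\phi^{k+1}$ and $F_{k+1}\le3F_{k-1}$, and Cassini's identity $F_{k-1}F_{k+1}-F_k^2=(-1)^k$. The latter can be written as
\begin{equation}\label{eq:cassini}
(s_k-\phi)(s_k+1/\phi)=s_k^2-s_k-1=\frac{(-1)^{k+1}}{F_{k-1}^2}.
\end{equation}

\subsection{An algebraic characterization}

Fix $\ell\ge0$. Put $\kappa=\ell+\frac12$ and $I_k=[\kappa F_k,\kappa F_{k+1}]$ for $k\ge0$. Let $\gamma:[\kappa,\infty)\to[2\kappa,\infty)$ be the increasing bijection that is affine on each $I_k$ and maps $\kappa F_k$ to $\kappa F_{k+1}$. The interval $I_k$ has length $\kappa F_{k-1}$, and Cassini's identity gives
\begin{equation}\label{eq:gamma}
\gamma(x)=\frac{F_kx+(-1)^k\kappa}{F_{k-1}}\qquad(x\in I_k).
\end{equation}
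So the slope on $I_k$ is $s_k$. For integers $d>\ell$, we set $f(d)=\lfloor\gamma(d)\rfloor$.

The next proposition is a geometric form of the description in \cite{KMM2}, where the proof is written out for $\ell=5$. We give a short proof by the counting argument commonly used for Beatty's theorem. Table~\ref{tab:K3} shows the case $\ell=3$.

\begin{proposition}\label{pro:line}
For all $\ell,n\ge0$, we have $a_n=f(n+\ell+1)-\ell$.
\end{proposition}

\begin{table}[ht]
\[
\begin{array}{c|ccccccccccc}
n&0&1&2&3&4&5&6&7&8&9&10\\ \hline
\gamma(n+4)&7.5&8.5&9.5&10.5&12.5&14.5&16.5&18.25&19.75&21.25&22.75\\
a_n&4&5&6&7&9&11&13&15&16&18&19
\end{array}
\]
\caption{The broken line and the first $\PP$-positions of $K^3$.}\label{tab:K3}
\end{table}

\begin{proof}
By \eqref{eq:gamma}, $\gamma$ maps no integer to an integer. Moreover $\gamma(\gamma(x))=\gamma(x)+x$, since both sides are affine on $I_k$ and agree at its endpoints.

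Let $N\ge2\ell+1$ be an integer. We count the terms smaller than $N$ in the sequences $(f(d))_{d>\ell}$ and $(f(d)+d)_{d>\ell}$. The number $u=\gamma^{-1}(N)$ is not an integer, so the first sequence contributes $\lfloor u\rfloor-\ell$ terms. If $N<3\kappa$, then $u=N-\kappa$ and the second sequence contributes nothing. Otherwise, $v=\gamma^{-1}(u)$ satisfies $u+v=N$. It is therefore not an integer, and the second sequence contributes $\lfloor v\rfloor-\ell$ terms. In both cases the total is $N-2\ell-1$.

Hence every integer $\ge2\ell+1$ occurs exactly once in the two sequences, and no other integer occurs. It follows that $a'_n=f(n+\ell+1)-\ell$ and $b'_n=a'_n+n+\ell+1$ partition $\N_{>\ell}$. As $(a'_n)$ is increasing and $b'_n>a'_n$, these sequences satisfy \eqref{eq:mex}.
\end{proof}

\subsection{Reading the slopes}

In spite of the rounding, two well-chosen values of $f$ certify a strict comparison with a slope.

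\begin{lemma}\label{lem:incr}
Let $J\subseteq I_k$ be a closed interval and let $p,q\in\Z$.
\begin{enumerate}
\item If $f(x+p)-f(x)>q$ for some integer $x$ with $x,x+p\in J$, then $q<s_kp$.
\item If $q<s_kp$ and $J$ has length at least $|p|+F_{k-1}$, then such an $x$ exists.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, $s_kp=\gamma(x+p)-\gamma(x)>f(x+p)-f(x)-1\ge q$. For the second, there are $F_{k-1}$ consecutive integers $x$ with $x,x+p\in J$. On $J\cap\Z$, the function $f(x)-s_kx$ agrees with a function of period $F_{k-1}$ on $\Z$. So the average of $f(x+p)-f(x)$ over these integers is $s_kp$, which exceeds $q$.
\end{proof}

\subsection{An automaton for a fixed parameter}

We only need a crude bound on the cost of building an automaton for $P_\ell$.

\begin{proposition}\label{pro:fixed}
For each $\ell\ge0$, the set $P_\ell$ is Fibonacci-recognizable, and a deterministic automaton for it can be computed from $\ell$ in elementary time. In particular, given $\ell$ and a sentence, one can decide whether the sentence holds in $\langle\N,+,P_\ell\rangle$.
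\end{proposition}

\begin{proof}
An integer $d\in I_k$ satisfies $0<d-\ell F_k\le(\ell+\frac32)F_{k-1}$. Write $d=\ell F_k+jF_{k-1}+r$ with $0\le j\le\ell+1$ and $0\le r<F_{k-1}$. By \eqref{eq:gamma},
\[
\gamma(d)=\ell F_{k+1}+jF_k+s_kr+\frac{(-1)^k}{2F_{k-1}}.
\]
If $r>0$, then $s_kr$ is at distance at least $1/F_{k-1}$ from $\Z$, while $|s_kr-\phi r|<1/F_{k-1}$ by \eqref{eq:cassini}. We obtain, much as in \cite[Thm.~4]{KMM2},
\[
f(d)=\ell F_{k+1}+jF_k+\lfloor r\phi\rfloor-\varepsilon,
\]
where $\varepsilon=1$ if $r=0$ and $k$ is odd, and $\varepsilon=0$ otherwise.

The set of triples $(F_{k-1},F_k,F_{k+1})$ with $k$ of a given parity is recognizable. Quantify over this triple and over $r$, take a disjunction over $j$, and write multiples as repeated sums. By Proposition~\ref{pro:line}, we get an existential definition of $P_\ell$, of length polynomial in $\ell$, from a fixed finite list of recognizable relations. A product construction and one determinization give the automaton.
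\end{proof}

\section{Towards multiplication}\label{sec:slopes}

This section does not involve the game. Let
\[
\Sigma=\{s_k\mid k\text{ odd}\}=\left\{\tfrac21,\tfrac53,\tfrac{13}8,\tfrac{34}{21},\ldots\right\}.
\]
For $s\in\Sigma$, let $D_s$ be its denominator and let $\eta_s=s-\phi$. Each denominator is at most three times the previous one. Since $2<s+1/\phi<3$, identity \eqref{eq:cassini} gives
\begin{equation}\label{eq:eta}
s^2-s-1=\frac1{D_s^2}\qquad\text{and}\qquad\frac1{3D_s^2}<\eta_s<\frac1{2D_s^2}.
\end{equation}

\begin{definition}
A {\em slope system} has finitely many unknowns, some ranging over $\Z$ and the others over $\Sigma$. It is a finite conjunction of conditions
\[
X=Y,\qquad X\le Y,\qquad Y<sX,
\]
where $X,Y$ are affine forms with integer coefficients in the integer unknowns, and $s$ is an unknown in $\Sigma$. A relation is {\em expressible} if it is a projection of the set of solutions of a slope system.
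\end{definition}

Expressible relations are closed under conjunction and existential quantification. The relation $sX<Y$ is expressible, as it reads $-Y<s(-X)$. Negation is not allowed, so it is not clear that $Y\le sX$ is expressible. This is the main step.

\subsection{From strict inequalities to equalities}

The number $sX-Y$ is a multiple of $1/D_s$. We will perturb it by a positive amount that is certified to be $O(1/D_s)$. The certificate uses a second slope $t$, with $\eta_t$ of the order of $\sqrt{\eta_s}$.

First, comparisons with $\phi$ are expressible. For integers $B\ge1$ and $q$, we have
\[
\phi B<q\iff\exists t\in\Sigma:\ tB<q,\qquad\qquad q<\phi B\iff\exists t\in\Sigma:\ t(q-B)<B.
\]
The first equivalence holds because $\inf\Sigma=\phi$. In the second one, both sides are true if $q\le B$. If $q>B$, it follows from the first, since $q<\phi B$ is equivalent to $\phi(q-B)<B$.

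For $s\in\Sigma$ and integers $A$ and $B\ge1$, we can thus define the expressible relations
\begin{align*}
\Lo(s,A,B)&:\quad\exists q\ (\phi B<q\ \wedge\ q+A<sB),\\
\Up(s,A,B)&:\quad\exists q\ (q<\phi B\ \wedge\ sB<q+A).
\end{align*}
They satisfy
\begin{align}
A+1\le\eta_sB\ &\Longrightarrow\ \Lo(s,A,B)\ \Longrightarrow\ A<\eta_sB,\label{eq:lo}\\
\eta_sB\le A-1\ &\Longrightarrow\ \Up(s,A,B)\ \Longrightarrow\ \eta_sB<A.\label{eq:up}
\end{align}
The implications on the right are immediate. For those on the left, take $q=\lceil\phi B\rceil$ and $q=\lfloor\phi B\rfloor$, respectively.

\begin{lemma}\label{lem:near}
There is an expressible relation $\Near(s,p,q)$ that implies $0<sp-q<16/D_s$ and that holds, for every $s\in\Sigma$, for at least one pair of integers $(p,q)$.
\end{lemma}

\begin{proof}
Let $\Near(s,p,q)$ state that $p\ge1$, that $\phi p<q<sp$, and that for some $t\in\Sigma$ and $B\ge1$,
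\[
\Up(t,2,p)\ \wedge\ \Lo(t,p,B)\ \wedge\ \Up(s,256,B).
\]
If it holds, then $\eta_tp<2$, $p<\eta_tB$ and $\eta_sB<256$. Therefore
\[
\eta_sp^2<(\eta_sB)(\eta_tp)<512.
\]
Since $0<sp-q<\eta_sp$, we get $(sp-q)^2<512\,\eta_s<256/D_s^2$ from \eqref{eq:eta}.

Now let $s=s_k\in\Sigma$ and take $(p,q)=(F_{k+1},F_{k+2})$. Then $\phi p<q<sp$ and $3\le p\le3D_s$. Let $t\in\Sigma$ have the least denominator such that $D_t^2\ge p$. Then $D_t>1$, and $D_t^2<9p$ by minimality. Put $B=6pD_t^2$. By \eqref{eq:eta},
\[
\eta_tp<\frac12,\qquad\eta_tB>2p\ge p+1,\qquad\eta_sB<\frac{54p^2}{2D_s^2}\le243.
\]
So $\Near(s,p,q)$ holds by \eqref{eq:lo} and \eqref{eq:up}.
\end{proof}

\begin{proposition}\label{pro:equal}
The relations $y=sx$ and $y=D_s^2x$, where $s\in\Sigma$ and $x,y\in\Z$, are expressible.
\end{proposition}

\begin{proof}
We claim that
\[
y\le sx\iff\exists p,q\ \bigl(\Near(s,p,q)\ \wedge\ 16y+q<s(16x+p)\bigr).
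\]
The last inequality reads $16(sx-y)+(sp-q)>0$. If $y\le sx$, any pair $(p,q)$ provided by Lemma~\ref{lem:near} satisfies it. If $y>sx$, then $sx-y\le-1/D_s$, and no such pair does. This proves the claim. Applying it to $(x,y)$ and to $(-x,-y)$ expresses $y=sx$.

By \eqref{eq:eta}, we have $y=D_s^2x$ if and only if there are integers $y_1,y_2$ such that $y_1=sy$, $y_2=sy_1$ and $y_2-y_1-y=x$.
\end{proof}

\subsection{Multiplying two unknowns}\label{ssec:mult}

Write $N_s=D_s^2$. We need a classical kind of congruence for Fibonacci numbers.

\begin{lemma}\label{lem:cong}
For all $s\in\Sigma$ and $n\ge1$, there is $t\in\Sigma$ such that $N_t/N_s$ is an integer congruent to $n^2$ modulo $N_s$.
\end{lemma}

\begin{proof}
Let $s=s_{2m-1}$ and take $t=s_{2mn-1}$. Put $\omega=\phi^{4m}$ and $T_j=\omega^j+\omega^{-j}$. Binet's formula gives $5N_s=T_1-2$ and $5N_t=T_n-2$. From $T_0=2$ and $T_{j+1}=T_1T_j-T_{j-1}$, every $T_j$ is an integer congruent to $2$ modulo $N_s$. Hence
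\[
\frac{N_t}{N_s}=\frac{(\omega^n-1)(\omega^{-n}-1)}{(\omega-1)(\omega^{-1}-1)}=n+\sum_{j=1}^{n-1}(n-j)T_j\equiv n^2\pmod{N_s}.\qedhere
\]
\end{proof}

\begin{proposition}\label{pro:re}
Every recursively enumerable subset of $\N$ is expressible.
\end{proposition}

\begin{proof}
For $x,y,z\ge0$, let $\Mul(x,y,z)$ state that there are $r,s,t\in\Sigma$ and $i,j\in\Z$ with
\[
x\le N_r,\qquad N_ry+z<N_s,\qquad N_t=N_s(x+N_si),\qquad N_ty=N_s(z+N_sj).
\]
This relation is expressible by Proposition~\ref{pro:equal}. The two equations give $xy\equiv z\pmod{N_s}$, and the two inequalities place $xy$ and $z$ in $[0,N_s)$. So $\Mul(x,y,z)$ implies $z=xy$.

Conversely, $\Mul(x,y,xy)$ holds when $x$ is a positive square. Indeed, choose $r$ and then $s$ with large enough denominators, obtain $t$ and $i$ from Lemma~\ref{lem:cong}, and put $j=iy$.

Since $2x+3=(x+2)^2-(x+1)^2$, the relation $z=xy$ on $\N$ is equivalent to the existence of $x_1,x_2,z_1,z_2\ge0$ such that
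\[
\Mul(x_1,y,z_1),\qquad\Mul(x_2,y,z_2),\qquad x_1-x_2=2x+3,\qquad z_1-z_2=2z+3y.
\]
Thus every polynomial equation over $\N$ is expressible. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every recursively enumerable subset of $\N$ has the form $\{c\mid\exists\mathbf{x}\in\N^m:R(c,\mathbf{x})=0\}$ for a polynomial $R$ with integer coefficients.
\end{proof}

\section{Linear systems in $K^\ell$}\label{sec:systems}

To apply Lemma~\ref{lem:incr}, we must certify that several integers lie in the same interval $I_k$, without knowing $k$. The certificate has to be correct for every $\ell$. We obtain it by exhibiting a corner of the broken line, because the next corner is then far away.

\begin{definition}
A {\em window} of $K^\ell$ is an interval $J=[u+2h,\,3u/2]$, where the integers $u,h$ satisfy
\begin{equation}\label{eq:window}
u>\ell,\qquad h\ge1,\qquad4h\le u,\qquad f(u)-2f(u+h)+f(u+2h)\ge2.
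\end{equation}
\end{definition}

\begin{lemma}\label{lem:window}
Windows have the following properties.
\begin{enumerate}
\item For every $\ell\ge0$, each window is contained in some $I_k$ with $k$ odd.
\item Let $k$ be odd and $R>0$. For all large enough $\ell$, the interval $I_k$ contains a window of length at least $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=\gamma(u)-2\gamma(u+h)+\gamma(u+2h)$. It differs by less than $2$ from the same expression in $f$.

If \eqref{eq:window} holds, then $\Delta>0$, so $\gamma$ is not concave on $[u,u+2h]$. Hence some corner $\kappa F_k\in(u,u+2h)$ has $s_k>s_{k-1}$, which means that $k$ is odd. As $\kappa F_{k+1}\ge\frac32\kappa F_k>\frac32u$, the window lies in $I_k$.

For the second item, fix an integer $h$ with $(s_k-s_{k-1})(h-1)\ge4$, and let $u=\lfloor\kappa F_k\rfloor-h$. For large $\ell$, we have $u\in I_{k-1}$, $u+2h\in I_k$ and $4h\le u$. Then
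\[
\Delta=(s_k-s_{k-1})(u+2h-\kappa F_k)\ge4,
\]
so \eqref{eq:window} holds. This window lies in $I_k$, and its length $u/2-2h$ tends to infinity with $\ell$.
\end{proof}

The parameter itself can be read off from two $\PP$-positions.

\begin{lemma}\label{lem:anchor}
In every $K^\ell$, the linear system
\begin{equation}\label{eq:anchor}
b_i=2a_i,\qquad a_j=a_i+2,\qquad b_j=b_i+3
\end{equation}
has the unique solution $(i,j)=(\ell,\ell+1)$, for which $a_i=2\ell+1$.
\end{lemma}

\begin{proof}
By \eqref{eq:mex}, the sequence $S_n=a_n-n-\ell-1$ is non-decreasing, vanishes for $n\le\ell$, and has $S_{\ell+1}=1$. The system is equivalent to $S_i=0$, $j=i+1$ and $S_j=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{pro:re}, there is a slope system $\mathcal{S}$ with an unknown $n_1\ge0$ whose set of values in the solutions of $\mathcal{S}$ is $E$.

{\em Removing the slopes.} Replace each unknown $s\in\Sigma$ by two integer unknowns $u_s,h_s$ subject to \eqref{eq:window}, and call $J_s$ their window. Replace each condition $Y<sX$ by
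\[
x\in J_s,\qquad x+X\in J_s,\qquad f(x+X)-f(x)\ge Y+1,
\]
with a new integer unknown $x$ for each condition. Membership in $J_s$ amounts to two linear inequalities. Call the resulting system $\mathcal{S}'$.

Consider a solution of $\mathcal{S}'$, for any $\ell$. By Lemma~\ref{lem:window}, each $J_s$ lies in some $I_k$ with $k$ odd. Give $s$ the value $s_k$. By Lemma~\ref{lem:incr}, we obtain a solution of $\mathcal{S}$ with the same $n_1$.

Conversely, fix a solution of $\mathcal{S}$. It involves finitely many slopes $s=s_k$ and finitely many values $X$. For all large $\ell$, Lemma~\ref{lem:window} provides windows $J_s\subseteq I_k$ of length at least $|X|+F_{k-1}$ for all these values. Lemma~\ref{lem:incr} then provides the unknowns $x$. So $\mathcal{S}'$ has a solution with the same $n_1$ for all large $\ell$.

{\em Passing to a linear system.} All arguments of $f$ in $\mathcal{S}'$ are constrained to exceed $\ell$. For each term $f(Z)$, introduce an unknown $n\in\N$ with $Z=n+\ell+1$, and replace $f(Z)$ by $a_n+\ell$, using Proposition~\ref{pro:line}. Write the integer unknowns other than $n_1$ as differences of unknowns in $\N$, and turn inequalities into equations with slack unknowns. We now have linear equations in $\ell$, in unknowns $n\in\N$, and in the corresponding terms $a_n$.

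Wherever an unknown $n$ occurs other than as an index, replace it by $b_n-a_n-\ell-1$. Multiply all equations by $2$. Then adjoin \eqref{eq:anchor} with new unknowns $i,j$, and replace $2\ell$ by $a_i-1$. By Lemma~\ref{lem:anchor}, the possible values of $n_1$ are unchanged, and we now have a linear system that does not depend on $\ell$. Finally, the condition $n_1=c$ reads
\[
2b_{n_1}-2a_{n_1}-a_i=2c+1.
\]
Adding this equation gives $\mathcal{L}_c$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $E$ be recursively enumerable and not recursive, let $\mathcal{L}_c$ be the systems of Theorem~\ref{thm:main}, and let $\Lambda\subseteq\N$ be any infinite set.
\begin{enumerate}
\item It is undecidable, given $c$, whether $\mathcal{L}_c$ is solvable in $K^\ell$ for some $\ell\in\Lambda$.
\item For $c\in E$, the least $\ell$ such that $\mathcal{L}_c$ is solvable in $K^\ell$ is bounded by no computable function of $c$.
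\item There is no representation of $\N$ by a regular language in which both addition and $\{(\ell,x,y)\mid\ell\in\Lambda,\ (x,y)\in P_\ell\}$ are recognized by synchronous finite automata.
\item If {\rm ZFC} is consistent, then some $\mathcal{L}_c$ is solvable in no $K^\ell$, and {\rm ZFC} does not prove this.
\end{enumerate}
\end{corollary}

\begin{proof}
The condition in the first item is equivalent to $c\in E$. A computable bound as in the second item would decide $E$, by Proposition~\ref{pro:fixed}. Automata as in the third item would make the first-order theory of the two relations decidable. This contradicts the first item, since the pairs $(a_n,b_n)$ are the $(x,y)\in P_\ell$ with $\ell<x<y$.

For the last item, a solution can be checked by a finite computation within ZFC. So, by consistency, the set of $c$ for which ZFC proves unsolvability for all $\ell$ is contained in $\N\setminus E$. This set is recursively enumerable and $\N\setminus E$ is not, so the inclusion is strict.
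\end{proof}

\section{A characterization of the spectra}\label{sec:spectra}

In this section, a relation that may depend on $\ell$ is called {\em definable} if a single formula defines it in $\langle\N,+,P_\ell\rangle$ for all $\ell\ge4$. Signed integers are coded as differences. For every $\ell\ge0$, the parameter is the largest $y$ with $(0,y)\in P_\ell$. The function $f$ is definable too: for $d>\ell$, we have $f(d)=y$ if and only if $(y-\ell,y-\ell+d)\in P_\ell$.

\subsection{Recovering the digits}\label{ssec:digits}

\begin{lemma}\label{lem:digits}
The set $\{F_i\mid i\ge0\}$ is definable, and so is the set of pairs $(n,F_i)$ such that the digit $d_i$ of $n$ equals $1$.
\end{lemma}

\begin{proof}
We claim that, for $p,q\in\Z$, we have $q<\phi p$ if and only if $f(x+p)-f(x)>q$ for arbitrarily large $x$. This is clear if $p=0$, so let $p\ne0$. If $q<\phi p$, Lemma~\ref{lem:incr} applies to $J=I_k$ for all large $k$. Conversely, $f(x+p)-f(x)>q$ implies $q<\gamma(x+p)-\gamma(x)$, and the right-hand side tends to the irrational number $\phi p$. The claim follows. So we can definably add and compare elements of $\Z+\Z\phi$, coded by pairs, and multiply them by $\phi^{\pm1}$.

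Let $\theta=-1/\phi$, so that $F_{i+1}-\phi F_i=\theta^{i+2}$. For $n$ with digits $d_i$, put
\[
\delta(n)=\sum_id_i\theta^{i+2}=\sum_id_iF_{i+1}-\phi n.
\]
Summing the positive and negative terms separately gives $-\phi^{-2}<\delta(n)<\phi^{-1}$. This interval has length $1$, so it contains no other element of $\Z-\phi n$. Hence $\delta$ is definable.

If the lowest non-zero digit of $n\ge1$ is $d_i$, the same estimate gives
\begin{equation}\label{eq:low}
\phi^{-1}<\delta(n)/\delta(F_i)<\phi.
\end{equation}
In other words, $\delta(n)$ has the sign of $(-1)^i$, and $\phi^{-i-3}<|\delta(n)|<\phi^{-i-1}$. These conditions exclude each other for distinct $i$, so \eqref{eq:low} characterizes the lowest non-zero digit.

It follows that $|\delta(n)|>\phi^{-k-2}=|\delta(F_k)|$ whenever $1\le n<F_k$. On the other hand, if $n\ge1$ is not a Fibonacci number and $d_i$ is its lowest non-zero digit, then $F_{i+1}<n$ and $|\delta(F_{i+1})|<|\delta(n)|$. So the Fibonacci numbers are exactly the $n\ge1$ at which $|\delta|$ reaches a new minimum, which is a definable condition.

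Finally, the digit $d_i$ of $n$ equals $1$ if and only if $n=u+v$, where the lowest non-zero digit of $u$ has index $i$ and $0\le v<F_{i-1}$.
\end{proof}

Let us represent an {\em index} $i\in\N$ by the number $F_i$. We represent a finite set of indices by two integers, whose non-zero digits together occupy this set. This is always possible, by separating even and odd indices. By Lemma~\ref{lem:digits}, our formulas can now use the order and the successor on indices, and quantify over indices and finite sets of indices. In particular, they can test the residue of an index modulo a constant.

\subsection{Long translations}\label{ssec:transl}

Let $m\ge2$ be the index such that $F_m\le\ell<F_{m+1}$. It is definable. The next lemma is where the corners of the broken line are used.

\begin{lemma}\label{lem:shift}
The map $i\mapsto i+m$ on indices is definable.
\end{lemma}

\begin{proof}
Given $i$, let $k$ be the odd element of $\{i,i+1\}$. Consider the integers $y>\ell$ such that
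\[
f(y+F_{k+1})-f(y)>F_{k+2}.
\]
On $[\kappa F_{k+1},\infty)$, all slopes of $\gamma$ are at most $s_{k+2}$. There we have $\gamma(y+F_{k+1})\le\gamma(y)+F_{k+2}$, so the inequality fails. On the other hand, $F_{k+2}<s_kF_{k+1}$, and $I_k$ has length $\kappa F_{k-1}\ge F_{k+1}+F_{k-1}$ because $\ell\ge4$. By Lemma~\ref{lem:incr}, the inequality holds for some $y\in I_k$. So the largest such $y$ exists and lies in $[\kappa F_k,\kappa F_{k+1})$. Since $\phi^m\le\kappa<\phi^{m+2}$, it satisfies
\[
\phi^{m+i}\le y<\phi^{m+i+5}.
\]
Let $e$ be the index with $F_e\le y<F_{e+1}$, which is definable from $i$. From $\phi^e\le y<\phi^{e+2}$, we get $e-4\le i+m\le e+1$. Among these six indices, $i+m$ is determined by its residue modulo $6$, hence by the residues of $i$ and $m$.
\end{proof}

Put $M_0=m$ and $M_{h+1}=M_h2^{M_h}$. We have $M_1\ge2^{m+1}\ge F_{m+1}>\ell$, and therefore
\begin{equation}\label{eq:tower}
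M_{h+1}\ge\exp_h(\ell).
\end{equation}

\begin{lemma}\label{lem:counter}
For each fixed $h\ge0$, the map $i\mapsto i+M_h$ on indices is definable.
\end{lemma}

\begin{proof}
The case $h=0$ is Lemma~\ref{lem:shift}. Assume the claim for $M=M_h$. By quantifying over the set $\{i,i+M,\ldots,j\}$, we can state that $j-i$ is a positive multiple of $M$, and cut $[i,j)$ into blocks of length $M$. Now require a finite set $X$ such that
\begin{itemize}
\item the first block is disjoint from $X$;
\item the last block is contained in $X$, and no other block is;
\item for each $x$ in a block other than the last, exactly one of $x$ and $x+M$ lies in $X$ if and only if all indices before $x$ in its block lie in $X$.
\end{itemize}
These conditions say that the successive blocks are the binary expansions of $0,1,\ldots,2^M-1$, least significant digit first. They can be met exactly when $j=i+M2^M$.
\end{proof}

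\begin{proof}[Proof of Theorem~\ref{thm:spectra}]
Fix a sentence, possibly using additional recognizable relations. Given $\ell$, build the automaton of Proposition~\ref{pro:fixed}. Evaluating the sentence then takes a fixed number of products, complementations, projections and determinizations, each of at most exponential cost. So the spectrum is elementary.

Conversely, let $S$ be elementary. Take a deterministic Turing machine with a single one-way infinite tape that decides $\ell\in S$ in elementary time from the digits $d_0\cdots d_m$ of $\ell$. By \eqref{eq:tower}, there is a fixed $h$ such that, for all large $\ell$, the machine uses at most $M-2$ cells, where $M=M_h$. Write a configuration as a word of length $M$, with a marker at both ends and the state attached to the scanned cell. In the concatenation of the successive configurations, markers repeat with period $M$. Every other letter at an index $x+M$ is a fixed function of the letters at $x-1$, $x$ and $x+1$.

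A word over a fixed alphabet is a tuple of finite sets of indices. By Lemmas~\ref{lem:digits} and~\ref{lem:counter}, one sentence in $+$ and $P_\ell$ can state that some word, of length a multiple of $M$, starts with the initial configuration on the digits of $\ell$, obeys these local rules, and contains the accepting state. For all large $\ell$, this sentence holds if and only if $\ell\in S$. The finitely many remaining values are treated by a case distinction, as each condition $\ell=\ell_0$ is expressed by a sentence.
\end{proof}

\subsection{About the size of the automata}

Renard and Rigo propose to measure the complexity of a game by the size of the automata met in a proof \cite{RR}. For the games $K^\ell$, no single elementary function of $\ell$ bounds these sizes for all queries, even up to a factor depending on the query.

\begin{corollary}
For each $h$, there is a formula $\Psi(x)$ such that, for all $\ell\ge4$, every Fibonacci automaton recognizing the set defined by $\Psi$ in $\langle\N,+,P_\ell\rangle$ has more than $\exp_h(\ell)$ states. Conversely, for each formula there is an $h$ such that $\exp_h(\ell)$ states suffice for all $\ell$.
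\end{corollary}

\begin{proof}
By Lemma~\ref{lem:counter}, the set $\{F_M\}$ with $M=M_{h+1}$ is definable. The shortest word accepted by an automaton for it has length $M+1$, so this automaton has more than $M$ states, and \eqref{eq:tower} applies. The converse follows from the first paragraph of the previous proof.
\end{proof}

\section{Conclusions}

The automatic method of \cite{RR} applies to each game $K^\ell$, and no decision procedure covers an infinite subfamily at once. Particular statements, such as Theorem~\ref{thm:RR}, can of course be proved for all $\ell$. What fails is a general way to pass from instances to the family, and it fails for linear equations in a fixed number of $\PP$-positions.

We have not tried to minimize this number, and it would be interesting to know up to how many positions the problem stays decidable. Our proofs also use the pairing of $a_n$ with $b_n$. We do not know whether Theorem~\ref{thm:main} has an analogue in which one can only test membership in $\{a_n\mid n\ge0\}$ or in $\{b_n\mid n\ge0\}$, that is, read the word coding the $\PP$-positions.

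\begin{thebibliography}{99}

\bibitem{Denef} J. Denef, The Diophantine problem for polynomial rings of positive characteristic, in {\em Logic Colloquium '78}, North-Holland, 1979, pp.~131--145.

\bibitem{Hier} P. Hieronymi, Expansions of the ordered additive group of real numbers by two discrete subgroups, {\em J. Symb. Log.} {\bf 81} (2016). arXiv:1407.7002.

\bibitem{Sturm} P. Hieronymi, D. Ma, R. Oei, L. Schaeffer, C. Schulz, and J. Shallit, Decidability for Sturmian words, in {\em CSL 2022}. Extended version: arXiv:2102.08207.

\bibitem{HST} M. Hu, D. Sleator, and W. Tsin, Wythoff's Nim with finite alterations, arXiv:2408.02851, 2024.

\bibitem{KMM1} K. Komaki, R. Miyadera, and A. Murakami, A variant of Wythoff's game defined by Hofstadter's G-sequence, arXiv:2510.11767, 2025.

\bibitem{KMM2} K. Komaki, R. Miyadera, and A. Murakami, Variants of Wythoff's games with different terminal sets, arXiv:2605.01435, 2026.

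\bibitem{LW} U. Larsson and J. W\"astlund, From heaps of matches to the limits of computability, {\em Electron. J. Combin.} {\bf 20}(3) (2013), \#P41.

\bibitem{Mat} Yu. Matiyasevich, {\em Hilbert's Tenth Problem}, MIT Press, 1993.

\bibitem{Meyer} A. R. Meyer, Weak monadic second order theory of successor is not elementary-recursive, in {\em Logic Colloquium}, Lecture Notes in Math., Vol.~453, Springer, 1975, pp.~132--154.

\bibitem{MRRW} B. Mignoty, A. Renard, M. Rigo, and M. A. Whiteland, Automatic proofs in combinatorial game theory, {\em Internat. J. Game Theory} {\bf 54} (2025).

\bibitem{Pheidas} T. Pheidas, An undecidability result for power series rings of positive characteristic, {\em Proc. Amer. Math. Soc.} {\bf 99} (1987), 364--366.

\bibitem{RR} A. Renard and M. Rigo, Variants of Wythoff game with terminal positions or blocking maneuvers, arXiv:2512.11601, 2025.

\bibitem{Shallit} J. Shallit, {\em The Logical Approach to Automatic Sequences: Exploring Combinatorics on Words with Walnut}, Cambridge University Press, 2022.

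\bibitem{Stock} L. J. Stockmeyer, {\em The Complexity of Decision Problems in Automata Theory and Logic}, Ph.D. thesis, MIT, 1974.

\end{thebibliography}

\bigskip
\hrule
\bigskip

\noindent 2020 {\it Mathematics Subject Classification}: Primary 91A46; Secondary 03B25, 11B39, 11U05, 68Q45.

\noindent\emph{Keywords:} Wythoff's game; terminal positions; Hilbert's tenth problem; automatic proofs; elementary sets.

\end{document}
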